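# Gap and Speed-Up Theorems for Adaptivity in Graph Property Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne and Gur showed that one more round of adaptivity can make a property much easier to test, and that this happens for natural properties of bounded-degree graphs. Such hierarchy theorems exhibit particular properties for which rounds help. We ask what holds in general:

> *Must additional rounds help, and which adaptivity hierarchies are possible at all?*

We answer this question for monotone properties of bounded-degree graphs. First, with a constant number of rounds, the only possible query complexities are $1, n^{1/2}, n^{2/3}, n^{3/4},\dots$ and $n^{1-o(1)}$. Second, except at the two ends of this list, doubling the number of query batches *always* saves a polynomial factor. Third, we determine exactly which sequences of exponents occur as the number of rounds grows. Along the way we find the complexity of testing subgraph freeness for every connected forbidden graph and every constant number of rounds. The first two results extend to tolerant testing of arbitrary properties, but not to standard testing of arbitrary properties.

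## 1 Introduction

In the bounded-degree model of Goldreich and Ron [GR02], a tester queries the adjacency lists of an $n$-vertex graph, and must decide whether the graph has a property $\mathcal P$ or is $\varepsilon$-far from it. Adaptivity matters in this model because a tester needs it in order to follow a path.

Canonne and Gur [CG17] measure adaptivity in rounds. A *$k$-round* tester submits $k+1$ batches of queries, and sees the answers to each batch before choosing the next. They proved that the absence of cycles of length at most $2k+1$ can be tested with $O(1)$ queries in $k$ rounds, but requires $\Omega(\sqrt n)$ queries in $k-1$ rounds.

Let $Q_k(\mathcal P,\varepsilon)$ be the $k$-round query complexity of $\mathcal P$. Every property has a hierarchy $Q_0\ge Q_1\ge\cdots$, and their result shows that any given inequality in it can be strict. One might expect that any non-increasing sequence can be engineered. Could a property cost $n^{1/3}$ queries in five rounds? Could it cost $n^{2/3}$ queries in five rounds, and still $n^{2/3}$ in fifty? More generally:

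> *Which sequences $Q_0,Q_1,Q_2,\dots$ are the adaptivity hierarchy of some property?*

### 1.1 Our Results

Throughout, the degree bound $d$, the number of rounds and the proximity parameter are constants. A property is *monotone* if it is closed under deleting edges. We show that the hierarchies of monotone properties are rigid, and that neither example above can occur.

**Theorem 1.1** (Gaps; informal, see Theorem 3.1 and Corollary 3.2). *Let $\mathcal P$ be monotone. For all but countably many $\varepsilon$ and for every $k$, either $Q_k(\mathcal P,\varepsilon)=\Theta(n^{1-1/s})$ for an integer $s\ge1$, or $Q_k(\mathcal P,\varepsilon)=n^{1-o(1)}$.*

The lower bounds here hold for infinitely many $n$, which is unavoidable since a property may be trivial for all odd $n$. We call $s$ the *level* of $\mathcal P$ at $k$ rounds.

**Theorem 1.2** (Speed-up; informal, see Theorem 4.1). *In the same setting, multiplying the number of batches by an integer $j\ge2$ lowers a finite level $s$ to at most $\max\{1,\lfloor 2(s-1)/j\rfloor\}$. On the other hand, a single round divides the level by at most $d$.*

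Thus doubling the number of batches lowers every finite level $s\geq 2$, and multiplying it by $s$ makes the query complexity constant. Both bounds are attained.

For a graph $H$, let $\tau_k(H)$ be the least size of a vertex set $S$ such that every edge has an endpoint within distance $k$ of $S$. In particular, $\tau_0$ is the vertex cover number.

**Theorem 1.3** (Classification; informal, see Theorems 5.1 and 5.3).

1. *For connected $H$ and small $\varepsilon$, testing $H$-freeness in $k$ rounds takes $\Theta(n^{1-1/\tau_k(H)})$ queries.*
2. *In the limit $\varepsilon\to0$, the level sequences of monotone properties are exactly the sequence $\infty,\infty,\dots$ and the sequences $k\mapsto\max_{H\in\mathcal H}\tau_k(H)$, where $\mathcal H$ is a finite family of connected graphs.*

As a by-product, the cycle-freeness property of [CG17] has arbitrarily many polynomially separated steps, which answers their first open problem. We also obtain natural properties for which one round separates $O(1)$ from $\Theta(n^{1-1/d})$ queries, which answers their second for constant $k$.

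Theorems 1.1 and 1.2 also hold for properties defined by forbidden connected induced subgraphs, and they have analogues for tolerant testing of every property. For standard testing, some closure assumption is necessary (Proposition 6.1). We leave two questions.

**Open Problem 1** (Above the top rung). Which complexities of the form $n^{1-o(1)}$ occur for monotone properties with constantly many rounds?

**Open Problem 2** (Off the ladder). Which exponents occur for arbitrary properties with constantly many rounds?

### 1.2 Previous Work

Raskhodnikova and Smith [RS06] showed that non-adaptive testers with $o(\sqrt n)$ queries cannot separate graphs with the same degrees. This is essentially the first gap of Theorem 1.1 for $k=0$. Their bound and the graph lower bound of [CG17] both stop at $\sqrt n$, where the explored neighborhoods begin to collide. With unrestricted adaptivity there are no gaps: essentially every query complexity occurs, even for monotone properties [GKNR12].

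The closest results beyond $\sqrt n$ concern directed graphs in which only outgoing edges can be queried. Czumaj, Peng and Sohler [CPS16] simulate constant-query bidirectional testers in that model with $n^{1-\Omega(1)}$ queries. Hellweg and Sohler [HS12] and Peng and Wang [PW23] show that subgraph freeness there costs $\Theta(n^{1-1/s})$, where $s$ is the number of source components. Our upper bound uses the same collision-counting idea.

Lower bounds by matching moments or subgraph counts appear in [RRSS09, Val11, KW18, PW23], where hard instances are designed for the problem at hand. A gap theorem needs two further ingredients: indistinguishability for *arbitrary* graphs with matching counts, such as connected expanders, and a way to extract exactly matching graphs from an arbitrary property.

**Other settings.** Round complexity has been studied for particular properties of functions, for instance in [BC18, CCC+25]. Gap theorems of a similar flavor, with different proofs, are known in distributed computing [CP19].

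### Organization

Section 2 fixes notation. Sections 3, 4 and 5 prove the gap, speed-up and classification theorems. Section 6 treats properties without a closure assumption.

## 2 Preliminaries

All graphs are simple, with maximum degree at most $d\ge2$. We write $v(G)$ and $e(G)$ for the numbers of vertices and edges.

**Testers.** A query names a vertex and returns its neighbors. Compared with querying one list entry at a time, this changes the query complexity by a factor of at most $d$ and does not affect rounds. The distance between two $n$-vertex graphs is the number of edges in which they differ, divided by $dn$. Properties are closed under isomorphism, and $\mathcal P_n$ is the set of $n$-vertex members of $\mathcal P$. As in [CG17], testers are non-uniform and have two-sided error $1/3$. Batches are numbered $0,\dots,k$.

**Closure.** To *isolate* a vertex is to delete all its edges. A property is *isolation-closed* if this operation preserves it. Monotone properties are isolation-closed, as are properties defined by forbidden connected induced subgraphs.

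**Counts.** A *pattern* is a connected graph with at least one edge, taken up to isomorphism. Let $N_F(G)$ be the number of subgraphs of $G$ isomorphic to $F$, and let $N_{\mathcal F}(G)=(N_F(G))_{F\in\mathcal F}$. A finite family $\mathcal F$ of patterns *$\eta$-separates* two sets $\mathcal Y,\mathcal N$ of $n$-vertex graphs if
$$\|N_{\mathcal F}(G)-N_{\mathcal F}(G')\|_\infty>\eta n\qquad\text{for all }G\in\mathcal Y,\ G'\in\mathcal N.$$
Let $\mathcal F_{k,s}$ be the family of patterns with $\tau_k\le s$. It is finite because degrees are bounded.

**Views.** For $A\subseteq V(G)$, the *view* $G\langle A\rangle$ consists of $A$ and all edges having an endpoint within distance $k$ of $A$, with the vertices of $A$ marked. A breadth-first search finds it in $k$ rounds with $O(|A|)$ queries. If $S\subseteq A$, then the view of $S$ is the same in $G$ as in $G\langle A\rangle$.

**Probability.** A sum of indicators, each independent of all but $O(1)$ others, has variance at most a constant times its mean. We refer to this fact as *local dependence*. We also use the Poincaré inequality for Poisson measures [LP17, Theorem 18.7]. If $\pi$ is a product of Poisson distributions with means $\lambda_i$, and $g$ is bounded, then
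$$\operatorname{Var}_\pi g\le\sum_i\lambda_i\,\mathbb E_{x\sim\pi}\big[(g(x+\mathbf e_i)-g(x))^2\big],\tag{1}$$
where $\mathbf e_i$ is the $i$th unit vector.

## 3 A Gap Theorem

We state the theorem for promise problems, one input size at a time. For a set $\mathcal Y$ of $n$-vertex graphs, let $\mathcal Y^\gamma$ consist of the graphs obtained from its members by isolating at most $\gamma n$ vertices.

**Theorem 3.1** (Gap Theorem). *For all $d$, $k\ge0$, $s\ge1$ and $\gamma\in(0,1)$ there are $c,C,\eta>0$ such that, for every $n$ and all isomorphism-closed sets $\mathcal Y,\mathcal N$ of $n$-vertex graphs, each of the following statements implies the next.*

1. *Some $k$-round algorithm distinguishes $\mathcal Y^\gamma$ from $\mathcal N^\gamma$ with at most $cn^{1-1/(s+1)}$ queries.*
2. *The family $\mathcal F_{k,s}$ $\eta$-separates $\mathcal Y$ and $\mathcal N$.*
3. *Some $k$-round algorithm distinguishes $\mathcal Y$ from $\mathcal N$ with at most $Cn^{1-1/s}$ queries.*

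For an isolation-closed property, we take $\mathcal Y=\mathcal P_n$ and let $\mathcal N$ be the set of $(\varepsilon+\gamma)$-far graphs. Then $\mathcal Y^\gamma=\mathcal Y$, and every member of $\mathcal N^\gamma$ is $\varepsilon$-far. Hence, for every $\gamma>0$,
$$Q_k(\mathcal P,\varepsilon)=o(n^{1-1/(s+1)})\quad\Longrightarrow\quad Q_k(\mathcal P,\varepsilon+\gamma)=O(n^{1-1/s}).\tag{2}$$

Define the *level* $s_k(\mathcal P,\varepsilon)$ as the least integer $s\ge1$ with $Q_k(\mathcal P,\varepsilon)=O(n^{1-1/s})$, or $\infty$ if there is none. Call $\varepsilon$ *generic* if for every $k$ there is $\gamma>0$ with $s_k(\mathcal P,\varepsilon+\gamma)=s_k(\mathcal P,\varepsilon)$. A non-generic $\varepsilon$ is the largest point at which some $s_k(\mathcal P,\cdot)$ takes some value, so only countably many $\varepsilon$ are non-generic.

**Corollary 3.2.** *Let $\mathcal P$ be isolation-closed, let $\varepsilon$ be generic, and suppose that $s=s_k(\mathcal P,\varepsilon)$ satisfies $2\le s<\infty$. Then*
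$$0<\limsup_{n\to\infty}\frac{Q_k(\mathcal P,\varepsilon)}{n^{1-1/s}}<\infty.$$

*Proof.* If the limit superior were zero, then (2), applied with $s-1$, would give $s_k(\mathcal P,\varepsilon+\gamma)<s$ for all $\gamma>0$. ∎

By definition, level $1$ means bounded complexity, and level $\infty$ means that no bound $O(n^{1-\delta})$ with $\delta>0$ holds. Theorem 1.1 follows.

### 3.1 High-Level Overview

A $k$-round tester sees a copy of $F$ when $\tau_k(F)$ of its starting points land suitably in that copy. The proof turns this observation into three lemmas.

1. With $O(n^{1-1/s})$ queries, all counts in $\mathcal F_{k,s}$ can be *estimated* (Lemma 3.3).
2. Two graphs whose counts in $\mathcal F_{k,s}$ agree *exactly* are indistinguishable until $s+1$ starting points land close together, which takes $\Omega(n^{1-1/(s+1)})$ queries (Lemma 3.4).
3. Between these thresholds, a tester could still profit from estimating the counts more accurately. However, isolating a few vertices turns approximate agreement into exact agreement (Lemma 3.5), so the extra accuracy is useless.

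*Proof of Theorem 3.1.* Take $c$ from Lemma 3.4, and take $\eta$ from Lemma 3.5 for the family $\mathcal F_{k,s}$. If statement 2 fails, then Lemma 3.5 gives graphs in $\mathcal Y^\gamma$ and $\mathcal N^\gamma$ with identical counts. Statement 1 then fails by Lemma 3.4.

If statement 2 holds, use Lemma 3.3 to estimate all counts to within $\eta n/2$. Accept if and only if the counts of some member of $\mathcal Y$ are within $\eta n/2$ of the estimates. ∎

### 3.2 What Few Rounds Can Count On

**Lemma 3.3.** *For every $\eta>0$, a $k$-round algorithm with $O(n^{1-1/s})$ queries estimates all the counts $N_F(G)$, $F\in\mathcal F_{k,s}$, to within $\eta n$ with probability at least $9/10$. If $N_F(G)=0$, its estimate is always zero.*

*Proof.* Put each vertex in $A$ independently with probability $p=\min\{1,Dn^{-1/s}\}$, where $D$ is a large constant. If $|A|>100pn$, which has probability at most $1/100$, output zeros. Otherwise find $G\langle A\rangle$.

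For each $F$, fix a set $S_F$ attaining $\tau_k(F)$. Count the embeddings (injective homomorphisms) of $F$ into $G$ that map $S_F$ into $A$. All of them lie in the view. Dividing their number by $p^{|S_F|}|\operatorname{Aut}F|$ gives an unbiased estimate of $N_F(G)$.

This estimate is exact if $p=1$. Otherwise its variance is $O(n/p^s)=O(n^2/D^s)$, by local dependence. Chebyshev's inequality and a union bound finish the proof. ∎

### 3.3 Beyond the Birthday Bound

**Lemma 3.4.** *There is $c=c(d,k,s)>0$ with the following property. Let $G,G'$ be $n$-vertex graphs with $N_F(G)=N_F(G')$ for all $F\in\mathcal F_{k,s}$. For every $k$-round algorithm with $q\le cn^{1-1/(s+1)}$ queries, the acceptance probabilities on uniformly random relabelings of $G$ and $G'$, with sorted adjacency lists, differ by at most $1/10$.*

*Proof.* Assume $q\ge1$, and set $t=(d+1)q$ and $p=1000t/n$. Taking $c$ small makes both $p$ and $np^{s+1}$ as small as we wish. Let $A$ contain each vertex independently with probability $p$. Implicit constants depend only on $d,k,s$.

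**Step 1: the algorithm sees only a view.** Order $V(G)$ uniformly at random as $v_1,\dots,v_n$, and generate the labeling during the execution. At the start of a batch, attach each queried label that is still unused to the first unlabeled vertex in the order. After doing this for the whole batch, give the unlabeled neighbors of the queried vertices uniformly random unused labels, and answer the queries.

Given the past, the first unlabeled vertex is uniform among the unlabeled vertices. The process therefore simulates a uniformly random labeling. It labels at most $t$ vertices, so it inspects only the prefix $v_1,\dots,v_t$ of the order. By induction, every vertex queried in batch $i$ is within distance $i$ of this prefix.

By Chebyshev's inequality, $|A|\ge t$ except with probability at most $1/100$. In that case we may take the prefix to be a random sequence of distinct elements of $A$. The process then runs inside $G\langle A\rangle$, and the distribution of its answers depends only on the isomorphism type of that marked graph. So it suffices to show that the types of $G\langle A\rangle$ and $G'\langle A\rangle$ are at total variation distance $O(p+np^{s+1})$.

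**Step 2: small views are equally frequent.** Call a nonempty set $S$ *linked* if $G\langle S\rangle$ is connected. Equivalently, $S$ is connected when vertices at distance at most $2k+2$ are declared adjacent. Each vertex lies in $O(1)$ linked sets of size at most $s+1$.

Let $\mathcal T$ be the finite set of types of connected marked graphs that have between $1$ and $s$ marks and equal the view of their marks. For $T\in\mathcal T$, let $|T|$ be its number of marks, and let $M_T(G)$ count the sets whose view has type $T$.

The underlying graph of $T$ is a single vertex or a member of $\mathcal F_{k,s}$. Hence it has equally many embeddings into $G$ and into $G'$. An embedding that maps the marks onto $S$ has its image inside $G\langle S\rangle$, and forces $S$ to be linked. The number of embeddings is therefore
$$\sum_{T'\in\mathcal T}a(T,T')\,M_{T'}(G),$$
where $a(T,T')$ counts the embeddings of $T$ into $T'$ that map the marks onto the marks. We have $a(T,T)>0$. For $T'\ne T$, we have $a(T,T')=0$ unless $T'$ has more edges than $T$. The system is triangular, so $M_T(G)=M_T(G')=:M_T$. We discard the types with $M_T=0$.

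**Step 3: the cluster counts are nearly Poisson.** The *clusters* of $A$ are its maximal linked subsets. Their views are the components of $G\langle A\rangle$. Let $\mathcal E$ be the event that $A$ contains no linked set of size $s+1$. Then $\Pr[\neg\mathcal E]=O(np^{s+1})\le1/2$. A tilde will denote conditioning on $\mathcal E$.

Let $X_T$ count the clusters of type $T$. On $\mathcal E$, the vector $X$ determines the type of $G\langle A\rangle$. Let $\mu$ be its conditional law, and let $\pi$ be the product of Poisson distributions with means $\lambda_T=\tilde{\mathbb E}X_T$. We claim that $d_{\rm TV}(\mu,\pi)=O(p)$. The use of a functional inequality for this purpose follows Kontoyiannis, Harremoës and Johnson [KHJ05].

Let $U_T$ count the sets of type $T$ at distance more than $2k+2$ from $A$. Then $M_T-U_T$ is a locally dependent sum with mean $O(pM_T)$. Conditioning on $\mathcal E$ at most doubles its mean and its variance, so
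$$\tilde{\mathbb E}U_T\ge M_T/2,\qquad\widetilde{\operatorname{Var}}\,U_T=O(pM_T).\tag{3}$$

Put $w=p/(1-p)$ and $u_T(x)=\tilde{\mathbb E}[U_T\mid X=x]$. Adding to $A$ a set counted by $U_T$ creates one cluster of type $T$, leaves the other clusters unchanged, and multiplies the probability of $A$ by $w^{|T|}$. Deleting a cluster of type $T$ is the inverse operation. Double counting gives
$$(x_T+1)\,\mu(x+\mathbf e_T)=w^{|T|}\,\mu(x)\,u_T(x),$$
where both sides are zero if $\mu(x)=0$. Summing over $x$ gives $\lambda_T=w^{|T|}\tilde{\mathbb E}U_T$. Hence the density $f=\mu/\pi$ satisfies
$$f(x+\mathbf e_T)=f(x)\,u_T(x)/\tilde{\mathbb E}U_T.$$
Apply (1) to $\sqrt f$, and use $(\sqrt z-1)^2\le(z-1)^2$, Jensen's inequality and (3):
$$\operatorname{Var}_\pi\sqrt f\le\sum_T\lambda_T\,\tilde{\mathbb E}\Big[\Big(\frac{u_T(X)}{\tilde{\mathbb E}U_T}-1\Big)^2\Big]\le\sum_Tw^{|T|}\,\frac{\widetilde{\operatorname{Var}}\,U_T}{\tilde{\mathbb E}U_T}=O(p^2).$$
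The claim follows, since $d_{\rm TV}(\mu,\pi)^2\le1-\big(\sum_x\sqrt{\mu(x)\pi(x)}\big)^2=\operatorname{Var}_\pi\sqrt f$.

**Step 4: the Poisson means nearly agree.** Let $Y_T$ count all subsets of $A$ of type $T$, whether or not they are clusters. On $\mathcal E$ we have $Y=RX$, where $R_{T,T'}$ counts the sets of marks of $T'$ whose view has type $T$. Ordered by the number of marks, $R$ is unitriangular. It does not depend on the graph.

Fix a set $S$ of type $T$. If $A$ satisfies $\mathcal E$ but $A\cup S$ does not, then $A\cup S$ contains one of the $O(1)$ linked $(s+1)$-sets that meet $S$. This has probability $O(p^{s+1-|S|})$. Therefore
$$\Pr[S\subseteq A\mid\mathcal E]=p^{|S|}\,\frac{\Pr[A\cup S\text{ satisfies }\mathcal E]}{\Pr[\mathcal E]}=p^{|S|}+O(p^{s+1}).$$
It follows that $\tilde{\mathbb E}Y_T=M_Tp^{|T|}+O(np^{s+1})$, and the main term is the same for $G$ and $G'$. Applying $R^{-1}$ shows that the mean vectors $\lambda,\lambda'$ of the two graphs satisfy $\|\lambda-\lambda'\|_1=O(np^{s+1})$.

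The two Poisson products are at total variation distance at most $\|\lambda-\lambda'\|_1$. Together with Step 3 and the bound on $\Pr[\neg\mathcal E]$, this gives the estimate required in Step 1. ∎

### 3.4 Getting Even

**Lemma 3.5.** *For every finite family $\mathcal F$ of patterns and every $\gamma\in(0,1)$ there is $\eta>0$ with the following property. If $n$-vertex graphs $G,G'$ satisfy $\|N_{\mathcal F}(G)-N_{\mathcal F}(G')\|_\infty\le\eta n$, then the two vectors can be made equal by isolating at most $\gamma n$ vertices in each graph.*

*Proof.* We create a supply of small components in both graphs, and then erase some of them to cancel the discrepancy.

If the lemma fails, there is a sequence of counterexamples with discrepancy $o(n)$. The discrepancy is at least $1$, so $n\to\infty$. Let $\mathcal I$ be the set of patterns with at most $\max_{F\in\mathcal F}v(F)$ vertices, and let $N_I^*$ count *induced* copies of $I$. For $F\in\mathcal F$,
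$$N_F(\cdot)=\sum_{J\in\mathcal I:\ v(J)=v(F)}N_F(J)\,N_J^*(\cdot).\tag{4}$$
Pass to a subsequence along which $N_I^*(G)/n\to x_I$ and $N_I^*(G')/n\to x_I'$ for all $I\in\mathcal I$. Let $Z,Z'$ be the supports of $x,x'$. Since degrees are bounded, each support is closed under taking induced subpatterns.

**Creating the supply.** In both graphs, isolate each vertex independently with probability $\gamma/2$. A copy of $F$ survives with probability $(1-\gamma/2)^{v(F)}$, and an induced copy of $I$ becomes a component with probability $\Omega(1)$. By local dependence, we can fix an outcome in which the numbers of chosen vertices, of surviving copies and of such components are all within $o(n)$ of their means.

Next, isolate one vertex in each remaining induced copy of a member of $\mathcal I\setminus Z$ in $G$, and of $\mathcal I\setminus Z'$ in $G'$. This involves $o(n)$ vertices and creates no new induced patterns. Call the resulting graphs $G_1,G_1'$.

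The graph $G_1$ has $\Omega(n)$ components isomorphic to each $I\in Z$, and no induced copy of any $I\in\mathcal I\setminus Z$. The same holds for $G_1'$ and $Z'$. The vector $\Delta=N_{\mathcal F}(G_1)-N_{\mathcal F}(G_1')$ has norm $o(n)$. Define
$$L(u,u')=\sum_{I\in Z}u_IN_{\mathcal F}(I)-\sum_{I\in Z'}u_I'N_{\mathcal F}(I).$$
It suffices to solve $L(u,u')=\Delta$ in nonnegative integers of size $o(n)$. We can then isolate the vertices of $u_I$ components of type $I$ in $G_1$, and of $u_I'$ such components in $G_1'$. This equalizes the counts with $\gamma n/2+o(n)$ isolations per graph in total, a contradiction.

**An integer solution.** The matrix $B=(N_J^*(I))_{J,I\in Z}$ is unitriangular when ordered by the number of vertices. By (4) and the closure of $Z$,
$$\sum_{I\in Z}u_IN_F(I)=\sum_{J\in Z:\ v(J)=v(F)}N_F(J)\,(Bu)_J.\tag{5}$$
The system $(Bu)_J=N_J^*(G_1)$ has an integer solution, and for this solution (5) equals $N_F(G_1)$. Doing the same for $G_1'$ shows that $\Delta$ lies in the image under $L$ of the integer vectors. This image is a fixed lattice. By fixing integer preimages of a lattice basis, we obtain an integer solution of norm $O(\|\Delta\|_\infty)=o(n)$.

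**Making it nonnegative.** For a small constant $\theta>0$, solve $(Bu)_J=\theta^{v(J)}x_J$ over the reals. Back substitution gives $u_I=\theta^{v(I)}(x_I+O(\theta))>0$. By (4), the value of (5) is now $\theta^{v(F)}\lim N_F(G)/n$.

The same construction for $G'$ gives the same value. So $\ker L$ contains a vector whose entries are all positive. Since the kernel is a rational subspace, it contains such a vector with integer entries. Adding a suitable $o(n)$ multiple of that vector to our integer solution makes the solution nonnegative. ∎

## 4 A Speed-Up Theorem

Theorem 3.1 replaces an arbitrary tester by one that counts patterns. We can then count the same patterns using a different number of rounds.

**Theorem 4.1** (Speed-Up Theorem). *Let $\mathcal P$ be isolation-closed, let $\varepsilon$ be generic, and write $s_k=s_k(\mathcal P,\varepsilon)$.*

1. *If $s_k<\infty$ and $k'+1=j(k+1)$ for an integer $j\ge2$, then $s_{k'}\le\max\{1,\lfloor2(s_k-1)/j\rfloor\}$.*
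2. *For every $k$, we have $s_k\le d\,s_{k+1}$.*

**Lemma 4.2.** *For every pattern $F$, both inequalities hold with $\tau_k(F)$ in place of $s_k$.*

*Proof.* For the second inequality, take a set attaining $\tau_{k+1}(F)$ and replace each of its vertices by its neighbors.

For the first, we use the greedy covering argument for trees (cf. [MM75]). Let $S$ attain $s=\tau_k(F)$. Join two vertices of $S$ if their balls of radius $k+1$ meet. The resulting graph is connected, because $F$ is. Take a spanning tree, and subdivide each edge by a node representing a common vertex of the two balls. The new tree has $2(s-1)$ edges, and adjacent nodes represent vertices at distance at most $k+1$ in $F$.

Root this tree. While some node of $S$ is at tree distance more than $j-1$ from all chosen centers, pick a deepest such node $u$. Choose as a center its ancestor $j-1$ levels up, or the root if there is no such ancestor. In the end, every edge of $F$ has an endpoint within distance $k+(j-1)(k+1)=k'$ of a center.

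The center chosen for $u$ covers every previously uncovered $u'\in S$ within distance $2(j-1)$ of $u$. Indeed, either $u'$ lies in the subtree of the center and is no deeper than $u$, or the path from $u$ to $u'$ reaches the center after $j-1$ steps. Distances between nodes of $S$ are even, so the picked nodes are pairwise at distance at least $2j$. If there are $t\ge2$ of them, a closed walk traversing each tree edge twice gives $2jt\le4(s-1)$. ∎

*Proof of Theorem 4.1.* Suppose that $s_k=s<\infty$ and that $\mathcal F_{k,s}\subseteq\mathcal F_{k',s'}$ for some $k',s'$. Fix $\gamma>0$. By Theorem 3.1, for some $\eta>0$ and all large $n$, the family $\mathcal F_{k,s}$ $\eta$-separates $\mathcal P_n$ from the $(\varepsilon+\gamma)$-far graphs. Lemma 3.3 estimates these counts in $k'$ rounds with $O(n^{1-1/s'})$ queries. Hence $s_{k'}(\mathcal P,\varepsilon+\gamma)\le s'$ for every $\gamma>0$, and genericity gives $s_{k'}\le s'$. Lemma 4.2 supplies the inclusions needed for both items. ∎

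## 5 The Possible Adaptivity Hierarchies

### 5.1 Exact Hierarchies for Natural Properties

**Theorem 5.1.** *Let $\mathcal H$ be a finite nonempty family of patterns, none a subgraph of another. There is $\varepsilon_0>0$ such that, for every $k$ and every $\varepsilon\le\varepsilon_0$, testing $\mathcal H$-freeness in $k$ rounds takes $\Theta(n^{1-1/\tau})$ queries, where $\tau=\max_{H\in\mathcal H}\tau_k(H)$. The upper bound holds with one-sided error. The lower bound holds with two-sided error and for all large $n$.*

*Proof.* An $\varepsilon$-far graph contains more than $\varepsilon dn$ copies of members of $\mathcal H$. Run Lemma 3.3 with $s=\tau$ and small $\eta$, and reject if the estimate for some $H\in\mathcal H$ is positive.

For the lower bound, assume $\tau\ge2$ and take $H\in\mathcal H$ with $\tau_k(H)=\tau$. Let $H_{\rm odd}$ be the disjoint union of the spanning subgraphs obtained from $H$ by deleting an odd number of edges, one for each such edge set. Define $H_{\rm even}$ similarly. The two graphs have equally many vertices. The first is $\mathcal H$-free, and the second contains $H$.

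Every proper subset of $E(H)$ survives in equally many odd and even deletions. The two graphs therefore agree on the count of every pattern other than $H$, and in particular on $\mathcal F_{k,\tau-1}$. Take $\lfloor n/v(H_{\rm odd})\rfloor$ disjoint copies of each, and pad with isolated vertices. One of the resulting graphs is $\mathcal H$-free and the other is $\Omega(1)$-far. Apply Lemma 3.4 with $s=\tau-1$. ∎

**Corollary 5.2.** *For $t\ge3$ and small $\varepsilon$, testing in $k$ rounds that a graph has no cycle of length at most $t$ takes*
$$\Theta\big(n^{1-1/\lceil t/(2k+2)\rceil}\big)$$
*queries.*

*Proof.* A cycle of length $\ell$ has $\tau_k=\lceil\ell/(2k+2)\rceil$. ∎

For $t=2\cdot(m+1)!$, each of the first $m$ rounds saves a polynomial factor for this single property.

Forbidden trees show that Theorem 4.1 is sharp. A *spider* is a union of paths, its legs, that share one endpoint.

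- The spider with $d$ legs of length $k+2$ has $\tau_{k+1}=1$ and $\tau_k=d$. So one round can separate $O(1)$ from $\Theta(n^{1-1/d})$.
- The path with $2s(k+1)$ edges has $\tau_{k'}=\lceil s(k+1)/(k'+1)\rceil$. Reaching constant complexity from level $s$ thus requires $s$ times as many batches. For $s=2$, nothing short of doubling helps.
- For even $j$ and $2\le r\le d$, the spider with $r$ legs of length $(j+1)(k+1)$ has $\tau_k=1+rj/2$ and $\tau_{j(k+1)-1}=r$. This gives equality in the first item of Theorem 4.1.

### 5.2 And That Is All

The *profile* of $\mathcal P$ is the sequence $s_k(\mathcal P)=\sup_{\varepsilon>0}s_k(\mathcal P,\varepsilon)$, for $k\ge0$.

**Theorem 5.3.** *A sequence is the profile of a monotone property if and only if it is identically $\infty$ or has the form $k\mapsto\max_{H\in\mathcal H}\tau_k(H)$ for a finite nonempty family $\mathcal H$ of patterns.*

Say that a finite family $\mathcal F$ *determines* $\mathcal P$ if for every $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$, it $\eta$-separates $\mathcal P_n$ from the $\varepsilon$-far graphs. By Theorem 3.1 and Lemma 3.3,
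$$s_k(\mathcal P)\le s\iff\mathcal F_{k,s}\text{ determines }\mathcal P.\tag{6}$$
We will show that one family accounts for all $k$ simultaneously.

**Density vectors.** For a finite family $\mathcal U$ of patterns, let $K\subseteq\mathbb R^{\mathcal U}$ be the closure of the set of *density vectors* $N_{\mathcal U}(G)/v(G)$. Taking disjoint unions and padding with isolated vertices shows that $K$ is convex. It also shows that each point of $K$ is the limit for some sequence of graphs with one graph of every size.

Call $Z\subseteq\mathcal U$ *closed* if it contains every member of $\mathcal U$ that is a subgraph of a member of $Z$. For closed $Z$, let $K_Z$ be the set of points of $K$ that vanish outside $Z$, regarded as a subset of $\mathbb R^Z$. Let $W_Z$ be the disjoint union of one isolated vertex and one copy of each member of $Z$. The density vectors of these components lie in $K_Z$, and they are affinely independent by triangularity. Hence the density vector of $W_Z$ is interior to $K_Z$.

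**Lemma 5.4.** *If $\mathcal F_1$ and $\mathcal F_2$ determine a monotone property $\mathcal P$, then so does $\mathcal F_0=\mathcal F_1\cap\mathcal F_2$.*

*Proof.* Suppose not, and let $\mathcal U=\mathcal F_1\cup\mathcal F_2$. For some $\varepsilon>0$, along an infinite set of sizes that we now fix, there are graphs $G_n\in\mathcal P$ and $\varepsilon$-far graphs $G_n'$ whose density vectors converge to points that agree on $\mathcal F_0$.

Delete each edge of both graphs independently with probability $\varepsilon/4$, and fix a typical outcome. The limiting density of each $F$ is multiplied by $(1-\varepsilon/4)^{e(F)}$. The new limits $y,y'$ therefore still agree on $\mathcal F_0$. The first sequence remains in $\mathcal P$, and the second remains $\varepsilon/2$-far.

The supports $Z,Z'$ of $y,y'$ are closed. After the deletions, the components of $G_n$ include $\Omega(n)$ disjoint copies of $W_Z$. So $y$ is a convex combination of points of $K_Z$ that gives positive weight to an interior point, and hence $y$ is interior to $K_Z$. Similarly, $y'$ is interior to $K_{Z'}$.

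A *move* changes one coordinate outside $\mathcal F_0$ while staying in $K$. We claim that finitely many moves connect $y$ to $y'$.

Suppose that $Z'\setminus Z$ is nonempty, and take a member $F$ with fewest edges. Then $F\notin\mathcal F_0$, and $Z\cup\{F\}$ is closed. The set $K_{Z\cup\{F\}}$ contains the pyramid whose base is a neighborhood of $y$ in $\mathbb R^Z$ and whose apex is the density vector of $F$. So $y+\delta\mathbf e_F$ is interior to it for small $\delta>0$.

Repeating this step, and doing the same for $y'$, moves both points into the interior of $K_{Z\cup Z'}$. The segment between the new points lies in this interior, and its $\mathcal F_0$-coordinates are constant. A sufficiently fine staircase along the segment proves the claim.

Call a point *good* if every sequence converging to it, along our set of sizes, is $o(1)$-close to $\mathcal P$. The point $y$ is good, because $\mathcal F_1$ determines $\mathcal P$. Every good point is a limit of members of $\mathcal P$, and a move preserves all coordinates in $\mathcal F_1$ or all coordinates in $\mathcal F_2$. Moves therefore preserve goodness. Thus $y'$ is good, a contradiction. ∎

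*Proof of Theorem 5.3.* If some $s_k(\mathcal P)$ is finite, then a finite family determines $\mathcal P$. By Lemma 5.4, there is a determining family $\mathcal H$ contained in all others. By (6), $s_k(\mathcal P)\le s$ if and only if $\mathcal H\subseteq\mathcal F_{k,s}$, which is the required formula. If $\mathcal H$ is empty, the profile is identically $1$, and we use a single edge instead.

Conversely, given $\mathcal H$, take $\mathcal U=\mathcal H$ and an interior point $z$ of $K$. Let $\mathcal P$ be the monotone property
$$\sum_{H\in\mathcal H}N_H(G)\le n\sum_{H\in\mathcal H}z_H.$$
Up to rounding and constant factors, the number of edge modifications needed to reach $\mathcal P$ is the amount by which this inequality fails. So $\mathcal H$ determines $\mathcal P$. For small $\delta>0$, sequences converging to $z$ and to $z+\delta\mathbf e_H$ are respectively $o(1)$-close and $\Omega(1)$-far. So $\mathcal H\setminus\{H\}$ does not determine $\mathcal P$ for any $H\in\mathcal H$. Hence $\mathcal H$ is the minimal determining family.

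Finally, being a forest has profile identically $\infty$. This follows from the construction in Theorem 5.1, applied to arbitrarily long cycles. ∎

## 6 Remarks on Arbitrary Properties

### 6.1 On Tolerant Testing

An $(\varepsilon_1,\varepsilon_2)$-tolerant tester distinguishes $\varepsilon_1$-close graphs from $\varepsilon_2$-far ones. For any property and any $0<\gamma\le\varepsilon_1$, apply Theorem 3.1 to the $(\varepsilon_1-\gamma)$-close and the $(\varepsilon_2+\gamma)$-far graphs. It turns a $k$-round $(\varepsilon_1,\varepsilon_2)$-tolerant tester with $o(n^{1-1/(s+1)})$ queries into a $k$-round $(\varepsilon_1-\gamma,\varepsilon_2+\gamma)$-tolerant tester with $O(n^{1-1/s})$ queries. The speed-up follows from Lemma 4.2, with the same arbitrarily small loss in the parameters.

### 6.2 On the Need for a Closure Assumption

Without tolerance or closure, the yes-instances cannot be perturbed, and very accurate local statistics can certify global structure.

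**Proposition 6.1.** *There are constants $d,k,\varepsilon_0$ and a property $\mathcal P$ such that, for every $\varepsilon\le\varepsilon_0$, we have $Q_k(\mathcal P,\varepsilon)=O(\log n)$, yet no $\varepsilon$-tester has bounded query complexity, however many rounds it uses.*

Thus both Theorem 1.1 and Theorem 1.2 fail for this property. Local rules have been used before to enforce grid structure in bounded-degree graphs, for instance by Csóka [Cso11]. Here we combine them with an extremal condition on three counts.

*Proof.* For a prime $m$, consider the following permutations of $\{0,\dots,m-1\}^2$, with arithmetic modulo $m$:
$$a(x,y)=(x+1,y),\quad b(x,y)=(x,y+1),\quad\sigma(x,y)=(x+y,y),\quad\psi(x,y)=(x,x+y).$$
Flag a point as *upper* if $x\le y$. Call $u$ a *start* if $\psi u=u$, which means $x=0$. Call it *diagonal* if $\sigma^{-1}u$ is a start, which means $x=y$. An *origin* is a diagonal start.

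Encode this structure as a graph $\Gamma_m$. For each of the four maps, join every point to its image by a path with two new inner vertices. Attach pendant leaves whose numbers record the flag of each point, and the map and position of each inner vertex. The degrees are bounded by an absolute constant $d$. Let $G_{m,n}$ consist of $\ell=\lfloor n/v(\Gamma_m)\rfloor$ copies of $\Gamma_m$, padded with isolated vertices.

In an arbitrary graph, call a vertex *bad* if its rooted ball of radius $20$ does not occur in $\Gamma_m$. Away from bad vertices, the four maps, their inverses and the flags can be decoded, and they obey these local rules:

- $ab=ba$, $\sigma a=a\sigma$, $\sigma b=ab\sigma$, $\psi b=b\psi$ and $\psi a=ab\psi$. The map $a$ has no fixed point.
- Starts are preserved by $b^{\pm1}$, and diagonal points by $(ab)^{\pm1}$. Origins are fixed by $\sigma$ and $\psi$.
- All starts are upper. The upper points that are not starts are exactly the points $au$ with $u$ upper and not diagonal.

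**Claim.** *Fix $m$. Suppose that a sequence of $n$-vertex graphs has $o(n)$ bad vertices and, up to $o(n)$, has $\ell$ origins, $m\ell$ starts and $\binom{m+1}2\ell$ upper points. Then it is $o(1)$-close to copies of $G_{m,n}$.*

To prove the claim, ignore the $o(n)$ vertices within distance $100m$ of a bad vertex. For a start $u$, let $h(u)$ be the least $j\in\{0,\dots,m-1\}$ such that $a^ju$ is diagonal, or $m$ if there is none. Let $r_j$ count the starts with $h=j$.

The points $u,au,\dots,a^{h(u)}u$ are upper, and only the first is a start. These points are therefore distinct, and different starts give disjoint sets. Consequently
$$\sum_{j\le m}r_j=m\ell+o(n),\qquad\sum_{j\le m}(j+1)r_j\le\tbinom{m+1}2\ell+o(n),$$
which gives $\sum_{j<m}(m-j)r_j\ge\binom{m+1}2\ell-o(n)$.

If $h(u)=j<m$, then $b^{-j}u=(ab)^{-j}a^ju$ is an origin. So $r_j\le\ell+o(n)$ for $j<m$. Together with the previous inequality, this forces $r_j=\ell+o(n)$ for all $j<m$, and $r_m=o(n)$.

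Hence all but $o(n)$ origins $u$ satisfy $h(b^iu)=i$ for $0\le i<m$, and $h(b^mu)<m$. Fix such an origin. If $h(b^mu)=j\ge1$, then $b^{m-j}u$ is an origin, contradicting $h(b^{m-j}u)=m-j$. So $b^mu$ is an origin. Now $b^mu=\sigma b^mu=a^mb^mu$ gives $a^mu=u$, and then $u=\psi a^mu=a^mb^mu=b^mu$.

The map $(x,y)\mapsto a^xb^yu$ is therefore well defined on $\mathbb Z_m^2$, and it commutes with all four maps. The preimage of $u$ is a proper subgroup invariant under both shears $\sigma$ and $\psi$. Since $m$ is prime, this subgroup is trivial, so the map is injective. The last local rule determines the flags. Thus the component of $u$ is a copy of $\Gamma_m$. There are $\ell-o(n)$ such components, which proves the claim.

By the claim, for each $m$ there are $\eta_m>0$ and $n_m$ with the following property. For $n\ge n_m$, every graph whose four counts are within $\eta_mn$ of those of $G_{m,n}$ is $1/m$-close to a copy of $G_{m,n}$. Let $m=m(n)$ tend to infinity so slowly that, for all large $n$, we have $n\ge n_m$, $v(\Gamma_m)\le n/2$ and $\eta_m^{-2}\le\log n$. Let $\mathcal P_n$ consist of the copies of $G_{m(n),n}$.

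Sampling $O(\log n)$ balls of radius $20$ estimates the four counts to within $\eta_mn/2$. For each fixed $\varepsilon$ and all large $n$, this gives an $\varepsilon$-tester with $k=20$ rounds.

For the lower bound, the graphs $\Gamma_m$ are expanders, because the Gabber–Galil maps [GG81] are $\sigma,a\sigma,\psi$ and $b\psi$. Hence no infinite subfamily of $\mathcal P$ is hyperfinite, that is, breakable into components of bounded size by deleting an arbitrarily small fraction of the edges. Fichtenberger, Peng and Sohler [FPS19, Theorem 1.2] proved that an infinite property that is testable with constantly many queries for every $\varepsilon$ contains an infinite hyperfinite subfamily. So for some $\varepsilon_0$, and hence for all smaller $\varepsilon$, the query complexity of $\mathcal P$ is unbounded. ∎

## References

- [BC18] O. Ben-Eliezer and C. L. Canonne. Improved bounds for testing forbidden order patterns. *SODA*, 2018.
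- [CCC+25] M. Chen, X. Chen, H. Cui, W. Pires and J. Stockwell. Boolean function monotonicity testing requires (almost) $n^{1/2}$ queries. arXiv:2511.04558.
- [CG17] C. L. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. arXiv:1702.05678.
- [CP19] Y.-J. Chang and S. Pettie. A time hierarchy theorem for the LOCAL model. *SIAM J. Comput.*, 2019.
- [CPS16] A. Czumaj, P. Peng and C. Sohler. Relating two property testing models for bounded degree directed graphs. *STOC*, 2016.
- [Cso11] E. Csóka. An undecidability result on limits of sparse graphs. arXiv:1108.4995.
- [FPS19] H. Fichtenberger, P. Peng and C. Sohler. Every testable (infinite) property of bounded-degree graphs contains an infinite hyperfinite subproperty. *SODA*, 2019. arXiv:1811.02937.
- [GG81] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 1981.
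- [GKNR12] O. Goldreich, M. Krivelevich, I. Newman and E. Rozenberg. Hierarchy theorems for property testing. *Comput. Complexity*, 2012.
- [GR02] O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- [HS12] F. Hellweg and C. Sohler. Property testing in sparse directed graphs: strong connectivity and subgraph-freeness. *ESA*, 2012.
- [KHJ05] I. Kontoyiannis, P. Harremoës and O. Johnson. Entropy and the law of small numbers. *IEEE Trans. Inf. Theory*, 2005.
- [KW18] J. M. Klusowski and Y. Wu. Counting motifs with graph sampling. arXiv:1802.07773.
- [LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- [MM75] A. Meir and J. W. Moon. Relations between packing and covering numbers of a tree. *Pacific J. Math.*, 1975.
- [PW23] P. Peng and Y. Wang. An optimal separation between two property testing models for bounded degree directed graphs. arXiv:2305.13089.
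- [RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
- [RS06] S. Raskhodnikova and A. Smith. A note on adaptivity in testing properties of bounded degree graphs. ECCC TR06-089.
- [Val11] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
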